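# On the Exact Minimax Estimator Under Weighted MSE: Theta-Function Staircases and the Price of Efficiency

Claude

*Autonomous unpublished manuscript*

***Abstract*—Second-order minimax theory replaces the risk of an estimator by a differential expression in its bias. Away from the worst-case parameter, this suggests that the exact minimax estimator is asymptotically normal, with a bias that makes its risk constant. We show that this prediction is false. In the Gaussian location model, for a Baire-generic smooth weight in an explicit open class, the exact minimax estimator converges along a subsequence to a non-normal staircase given by a Jacobi theta function. Along another subsequence it obeys the prediction. In every regular model with a unique worst-case parameter, we show that the exact minimax estimator is inefficient on every open set, and that the predicted risk is correct on average to all orders near that parameter. Finally, we find the threshold for restoring efficiency: an excess maximum risk of $e^{-o(\sqrt n)}$ always suffices, and an excess of $e^{-a\sqrt n}$ never does.**

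## I. Introduction

### A. Motivation

Let $X_1,\dots,X_n$ be i.i.d. from $P_X(x;\theta)$, where $\theta\in\mathcal D\subset\mathbb R^l$. Let $J(\theta)$ be the Fisher information and $W(\theta)$ a positive-definite weight. The normalized risk and minimax risk are

$$R_n(\theta,\delta)=n\,\mathbb E_\theta|\delta-\theta|^2_{W(\theta)},\qquad \rho_n=\inf_\delta\sup_{\theta\in\mathcal D}R_n(\theta,\delta).$$

Put

$$T=\operatorname{tr}(WJ^{-1}),\qquad M=\max_{\mathcal D}T=T(\theta^*),\qquad V=M-T .$$

Peng, Li and Huang [1] study the rate at which $\rho_n$ approaches $M$ through a differential inequality for the bias. For the normalized bias $\beta=\sqrt n(\mathbb E_\theta\delta-\theta)$, it reads

$$T+|\beta|_W^2+2n^{-1/2}\operatorname{tr}(WJ^{-1}D\beta^{\mathrm T})\le\rho_n .$$

Away from $\theta^*$, the derivative term is formally negligible. Equality then gives the *equalizer law*

$$|\beta|_W^2=V. \tag{1}$$

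The outer branch of the residual estimator in [1, Eq. (46)] has this square-root form. The bias in (1) is as large as the standard deviation, so a second-order gain at $\theta^*$ comes with a first-order loss elsewhere. The minimax binomial estimator of Hodges and Lehmann [2] behaves in exactly this way.

This leads to our question. *Does the exact minimax estimator obey (1) in general, and how much maximum risk must be given up to remove its bias?*

### B. Main Contributions

- *Failure of the equalizer law.* For generic smooth weights in a Gaussian problem, the exact minimax estimator has no limit law. One subsequential limit obeys (1). Another is an explicit staircase (Theorem 3).
- *What holds in every regular model.* The risk attains its maximum within $O(n^{-1/2})$ of every parameter. The averaged squared bias is at least $\max\{cV,\,V-C_NV^N\}$ for every $N$ (Theorem 4). By Theorem 3, this cannot be improved to $V$.
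- *The price of efficiency.* An excess maximum risk $\xi_n$ is compatible with asymptotic efficiency if and only if $\liminf n^{-1/2}\log\xi_n\ge0$ (Theorem 5).

### C. Related Works

Inefficiency of exact minimax rules is classical in the solvable binomial and multinomial problems [2], [3]. Small relaxations of minimaxity go back to Robbins [4] and to Hodges and Lehmann [5].

Levit [6] and Bickel [7] connected second-order minimax risk with elliptic equations. The dependence of the rate on the degree of the Fisher information is studied in [1], [8]. Sudijono, Dobriban and Tchetgen Tchetgen [9] recently obtained an Airy expansion for randomized experiments, and computed the exact rule numerically. These expansions have polynomial accuracy. Theorem 5 shows that optimality to polynomial accuracy cannot identify the exact rule at fixed parameters away from $\theta^*$. We know of no general result in the literature on the exact rule in that regime.

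Geometric priors on a lattice were proposed by Mallows [10]. They appear in estimation subject to doing well at a point [11] and in sparse estimation [12]. Those problems single out one parameter value by a separate constraint, whereas here the lattice arises from a smooth weight. Our general bounds borrow Agmon's distance [13] and the logarithmic viscosity method of Evans and Ishii [14].

### D. Notations

We write $|x|_A^2=x^{\mathrm T}Ax$. The closed Euclidean ball is $B(x,r)$, and $\varphi$ is the standard normal density. The letters $c,C$ denote positive constants that may change between occurrences.

## II. Preliminaries and Definitions

### A. The Regularity and the Agmon Distance

We assume the following throughout.

- The set $\mathcal D$ is compact and convex, with nonempty interior.
- The densities are positive. The map $\theta\mapsto\sqrt{P_X(\cdot;\theta)}$ is injective on $\mathcal D$ and continuously differentiable into $L^2$ near $\mathcal D$.
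- The matrices $J$ and $W$ are continuous and positive definite.
- The function $T$ has a unique maximizer $\theta^*$, possibly on the boundary.

Define

$$H(\theta,p)=|W^{1/2}(\theta)J^{-1}(\theta)p|^2 .$$

For a continuous function $f\ge0$, its *Agmon distance* is

$$\Phi_f(\theta)=\inf_\gamma\int\sqrt{f(\gamma)}\;|J(\gamma)\dot\gamma|_{W^{-1}(\gamma)},$$

where $\gamma$ runs over Lipschitz paths in $\mathcal D$ from $\theta^*$ to $\theta$. This function is Lipschitz, and $H(\theta,\nabla\Phi_f)\le f$ almost everywhere.

### B. Local Normality and Saddle Points

We use two standard consequences of the assumptions.

**(F1)** *Uniform local asymptotic normality* [15, Ch. 2]. Let $\theta_n\to\theta$ in $\mathcal D$, and put $J=J(\theta)$. Under $P_{\theta_n}$ there are statistics $Y_n\Rightarrow N(0,J^{-1})$ with the following property. Whenever $h_n\to h$, the log-likelihood ratio of $\theta_n+h_n/\sqrt n$ to $\theta_n$ is $h^{\mathrm T}JY_n-\frac12|h|_J^2+o_P(1)$. In particular, these laws are mutually contiguous.

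**(F2)** *A preliminary estimator* [16]. Since Hellinger and Euclidean distances are comparable on $\mathcal D$, there are estimators $\tilde\theta_n$ with $\sup_{\mathcal D}P_\theta(\sqrt n|\tilde\theta_n-\theta|>t)\le Ce^{-ct^2}$.

**Lemma 1.** *For continuous $f$, the game with payoff $R_n(\theta,\delta)+f(\theta)$ has a saddle point $(\delta_n,\Pi_n)$. The payoff of $\delta_n$ is maximal on the support of $\Pi_n$, and every estimator $\delta$ satisfies*

$$\int[R_n(\theta,\delta)-R_n(\theta,\delta_n)]\,d\Pi_n=n\int\mathbb E_\theta|\delta-\delta_n|_W^2\,d\Pi_n. \tag{2}$$

*Proof.* The Bayes rules $\mathbb E[W\mid\mathbf X]^{-1}\mathbb E[W\theta\mid\mathbf X]$ have a common bound. The rules obeying this bound form a weakly compact convex subset of $L^2(P_{\theta^*})$. On this set, the risk is convex and lower semicontinuous in the rule, and continuous in $\theta$. The minimax theorem gives a saddle point. Identity (2) is the orthogonality relation for a Bayes rule. ∎

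For $f=0$, we call $\delta_n$ the *exact minimax estimator*. It is unique almost everywhere by (2). We denote its risk by $R_n(\theta)$ and its normalized bias by $\beta_n(\theta)$.

## III. Characterization of the Exact Minimax Estimator

### A. Lattice Residual Estimators

Let $Y\sim N(h,1)$, and give each $h\in(2\pi/k)\mathbb Z$ the prior mass $e^{-ph}$. Put

$$\tau=\frac{k^2}2,\qquad \vartheta_k(y)=\sum_{m\in\mathbb Z}e^{-m^2\tau+imky},\qquad g_k=\frac{\vartheta_k'}{\vartheta_k}.$$

By Poisson summation, the marginal density is proportional to $e^{-py}\vartheta_k(y-p)$. The posterior mean is therefore

$$y-p+g_k(y-p). \tag{3}$$

This is an increasing, smoothed staircase. Denote its MSE by $\mathcal E_{k,p}(h)$. A least favorable prior must sit on the maxima of its own risk, and the next lemma arranges this.

**Lemma 2.** *For each $k\ge2$ there is $p\in(\pi/k,(\pi+1)/k)$ such that $\mathcal E_{k,p}$ is maximal exactly on $(2\pi/k)\mathbb Z$. Write the maximum as $1+v$.*

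*As functions of $\kappa=1/k$, both $p$ and $\sqrt v$ extend to smooth odd functions on $[-\frac12,\frac12]$, and the latter has positive derivative. Every $v\in(0,4]$ occurs. Moreover $p^2<v$, and*

$$v-p^2=\exp\Big(-\frac{\pi^2+o(1)}{v}\Big)\qquad(v\to0). \tag{4}$$

*Proof.* With $\psi=ky+\pi$, the Jacobi triple product gives

$$\log\vartheta_k=\sum_{m\ge1}\log(1-e^{-2m\tau})-\sum_{m\ge1}\frac{\cos m\psi}{m\sinh m\tau}.$$

Also $g_k^2+g_k'=k^2\partial_\tau\log\vartheta_k$, with $\psi$ held fixed. Stein's identity [17] gives

$$\mathcal E_{k,p}(h)=1+\mathbb E\big[(g_k-p)^2+2g_k'\big](Y-p).$$

The expectation multiplies the $m$th harmonic by $e^{-m^2\tau}$. Set $t=kp=\pi+s$, and from now on let $\psi=kh-s$. We obtain

$$\mathcal E_{k,p}=1+\frac{t^2}{2\tau}+a_0+\sum_{m\ge1}a_m(c_m\cos m\psi-t\sin m\psi), \tag{5}$$

where

$$a_0=\sum_{m\ge1}\frac{4m\tau}{e^{2m\tau}-1},\qquad a_m=\frac{2e^{-m^2\tau}}{\sinh m\tau},\qquad c_m=\tau(m+\coth m\tau).$$

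Write the last sum in (5) as $a_1A$, where $A=c_1\cos\psi-t\sin\psi+r$.

Let $\tau\ge2$ and $s\in[0,1]$. For $m\ge2$, the ratio $a_m/a_1$ is at most $e^{-(m^2+m-2)\tau}$, and its logarithmic derivative has modulus at most $m^2+m-2$. Also $c_m+t\le(m+3.1)\tau$ and $0\le c_m'\le m+1$. Summing gives

$$|r|,\,|r_t|,\,|r_\tau|,\,|r_\psi|,\,|r_{\psi\psi}|,\,|r_{\psi t}|,\,|r_{\psi\tau}|\le50\tau e^{-4\tau}\le0.07/\tau .$$

We have $2\tau\le c_1\le2.04\tau$, so the leading sinusoid has amplitude greater than $5$. Thus $A$ has exactly two critical points per period, both nondegenerate.

The lattice corresponds to $\psi=-s$. It is critical when

$$\Gamma(\tau,s):=c_1\sin s-(\pi+s)\cos s+r_\psi=0. \tag{6}$$

We have $\Gamma(\tau,0)<0<\Gamma(\tau,1)$ and

$$\Gamma_s\ge3(\cos s+\sin s)-0.07>2 .$$

Hence (6) has a unique root $s(\tau)\in(0,1)$, which is smooth in $\tau$. At this root $A_{\psi\psi}<-3$, so the lattice is the set of maxima.

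Equation (6) gives $\sin s\ge0.8/\tau$. Since $c_1'\ge1$, it follows that $\Gamma_\tau>0$ and $s'<0$. At the maximum, (5) is stationary in $\psi$, and its $t$-derivative is $t/\tau+a_1(\sin s+r_t)>0$. Its $\tau$-derivative is negative, because $a_0$, $a_1$ and $a_1c_1$ decrease, while $|(a_1r)_\tau|<t^2/(2\tau^2)$. Therefore $dv/d\tau<0$.

At $\tau=2$ we have $\Gamma(2,0.7)<0$, so $v>3.84^2/4+5a_1>4$.

Finally, $\kappa^2\Gamma$ extends smoothly and evenly across $\kappa=0$, where it equals $\sin s$. Thus $s$ is smooth and even in $\kappa$, with $s=0$ at $\kappa=0$. The difference $v-p^2=a_0+a_1\max A$ is positive, flat at $\kappa=0$, and asymptotic to $6k^2e^{-k^2}$. Since $p=\kappa(\pi+s)$, the remaining claims follow. ∎

We write $k(v)$ and $p(v)$ for the resulting functions, with $p(0)=0$ and $g_{k(0)}=0$.

### B. Main Results

First take $X_i\sim N(\theta,1)$ and $\mathcal D=[-1,1]$. Let $\mathcal W$ consist of the positive even $C^\infty$ weights that have a unique maximum at $0$ and satisfy

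$$W''(0)<0,\qquad \max W<5\min W .$$

This is an open set in the Fréchet space of even smooth functions. Its members have degree $d=2$ in the sense of [1]. Put $v(\theta)=M/W(\theta)-1$ and $Z=\sqrt n(\bar X-\theta)$.

**Theorem 3.** *For every $W$ in a dense $G_\delta$ subset of $\mathcal W$, there are two sequences of sample sizes with the following properties. Along the first,*

$$\sqrt n(\delta_n-\theta)=Z-\operatorname{sgn}(\theta)\,p(v(\theta))+g_{k(v(\theta))}\big(Z+y_n(\theta)\big)+o(1) \tag{7}$$

*for some deterministic shifts $y_n(\theta)$. Along the second,*

$$\sqrt n(\delta_n-\theta)=Z-\operatorname{sgn}(\theta)\sqrt{v(\theta)}+o(1). \tag{8}$$

*The remainders tend to zero in $L^2(P_\theta)$, uniformly on compact subsets of $(-1,1)$.*

The proof is in Appendix A. Formula (8) is the equalizer law. For $\theta\ne0$, every limit of (7) is an increasing non-affine function of $Z$, and so is not normal.

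Now return to a general model. For a fixed integer $N\ge2$, put

$$\underline V=\max\{cV,\;V-C_NV^N\}, \tag{9}$$

with the constants of Lemma 7 below. They depend only on $l$, $N$ and the eigenvalue bounds of $J$ and $W$.

**Theorem 4.** *Let $\Pi_n$ be any least favorable priors.*

*(i) There is $L$ such that every ball $B(\theta,L/\sqrt n)$ with $\theta\in\mathcal D$ contains a point of $\mathcal D$ where $R_n=\rho_n$. Uniformly on $\mathcal D$,*

$$\Phi_{\underline V}(\theta)-o(1)\le-\frac1{\sqrt n}\log\Pi_n\big(B(\theta,L/\sqrt n)\big)\le\Phi_V(\theta)+o(1).$$

*(ii) For every open $O\subset\mathcal D$,*

$$\int_O\underline V\le\liminf\int_O|\beta_n|_W^2\le\liminf\int_O(R_n-T)\le\limsup\int_O(R_n-T)\le\int_OV .$$

Call $\sup_{\mathcal D}R_n(\cdot,\delta)-\rho_n$ the *excess* of an estimator $\delta$.

**Theorem 5.** *Let $a>0$.*

*(i) If $\delta_n'$ has excess at most $e^{-a\sqrt n}$, then $\sqrt n(\delta_n'-\delta_n)\to0$ in probability, locally uniformly on $\{\Phi_V<a\}$. Theorem 4(ii) holds for $\delta_n'$ on this set.*

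*(ii) There are estimators with excess at most $e^{-a\sqrt n}$ whose risk is at most $T+o(1)$, locally uniformly on $\{\Phi_{\underline V}>a\}$.*

*(iii) Let $\xi_n>0$. If $\liminf n^{-1/2}\log\xi_n\ge0$, there are estimators with excess at most $\xi_n$ and risk at most $T+o(1)$ uniformly on $\mathcal D$. Otherwise, all estimators $\delta_n'$ with excess at most $\xi_n$ satisfy $\limsup R_n(\theta,\delta_n')>T(\theta)$ for almost every $\theta\in\mathcal D$ near $\theta^*$.*

Theorems 4 and 5 are proved in Appendix B.

### C. Examples

**The staircase.** Along the sequence (7), contiguity and uniform integrability show that the local risk $R_n(\theta+h/\sqrt n)$ approaches a translate of $W(\theta)\mathcal E_{k,p}(\pm h)$. Its average over a period is $M-Wa_1\max A<M$. Hence $\underline V$ cannot be replaced by $V$ in Theorem 4(ii).

The effect is exponentially small near $\theta^*$, but appreciable farther out. At $k=2$, just beyond the range $v<4$, formula (5) gives $p\approx1.95$ and $\sqrt v\approx2.10$. The MSE then oscillates between about $4.55$ and $5.39$.

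**The trinomial model.** Take the example of [1] with squared error on all three probabilities. Let $\mathcal D=\{p_1+2p_2\le1,\ \min_ip_i\ge\eta\}$ for a small $\eta>0$. Then $\theta^*$ is uniform and $V=\sum_i(p_i-\frac13)^2$.

The function $\Phi=-\frac13\sum_i\log(3p_i)$ satisfies $J^{-1}\nabla\Phi=\theta-\theta^*$. Thus $H(\theta,\nabla\Phi)=V$, and straight segments from $\theta^*$ are minimizing paths. Consequently $\Phi_V=\mathrm{KL}(\theta^*\|\theta)$. Any estimator with excess at most $e^{-a\sqrt n}$ is therefore inefficient on every open subset of $\{\mathrm{KL}(\theta^*\|\theta)<a\}$.

## IV. Conclusion

Exact minimaxity forces a first-order loss throughout the parameter space, and removing that loss costs an amount that is exponentially small in $\sqrt n$. The differential inequality predicts the loss to all orders near the worst-case parameter. It does not determine the exact estimator, because a lattice can also equalize the risk on its own support.

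Theorem 3 concerns generic weights and subsequences. It does not decide which behavior occurs for a particular analytic weight. We have also not identified the best possible function $\underline V$.

## Appendix A: Full Proof of Theorem 3

We build a slowly varying lattice prior. We then perturb the weight so that the risk of its posterior mean is maximal at every atom in $\mathcal D$.

**Proposition 6.** *Fix $W\in\mathcal W$, $N\ge3$ and $0<a<1$. There are even smooth weights $W_n\to W$ in $C^{N-1}$ with the following property. Whenever $W_n'\in\mathcal W$ and $\|W_n'-W_n\|_\infty\le e^{-n}$, the exact minimax estimators for $W_n'$ satisfy (7) uniformly on $[-a,a]$, with $v$ computed from $W$. The same statement holds for (8), with another choice of $W_n$.*

*Proof.* Put $\epsilon=n^{-1/2}$ and $\lambda=\log n$. Call a sequence of functions *tame* if every derivative, including that of order zero, is uniformly bounded by a power of $\lambda$. Write $\tilde O(\epsilon^j)$ for $\epsilon^j$ times a tame sequence.

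**Step 1: the prior.** Extend $v$ smoothly and evenly to $\mathbb R$, so that it is constant for $|\theta|\ge2$ and $0<v<4$ off the origin. Since $v''(0)>0$, the function $\operatorname{sgn}(\theta)\sqrt v$ is smooth. By Lemma 2, so are

$$p_0=\operatorname{sgn}(\theta)p(v),\qquad \kappa=\operatorname{sgn}(\theta)/k(v),$$

and $|\kappa|\asymp|\theta|$ near $0$.

Choose an even bump $\chi_0\ge0$ supported in $[-1,1]$, with $\chi_0(0)=1$. Set

$$k(\theta)=\big(\kappa(\theta)^2+\lambda^{-2}\chi_0(\lambda\theta)\big)^{-1/2},\qquad q=e^{-k^2/2}.$$

Then $k$ is tame and $2\le k\le C\lambda$. On $|\theta|\le3/\lambda$ we have $q\le e^{-c\lambda^2}$, so there $q=\tilde O(\epsilon^j)$ for every $j$.

Let $p=p_0+\tilde O(\epsilon)$ be an odd function, to be chosen in Step 3. Put $U(\theta)=\int_0^\theta p$ and $\Psi(\theta)=\int_0^\theta k$. Let $\tilde\Pi$ have atoms at the points $\theta_j$ where $\Psi(\theta_j)=2\pi j\epsilon$, with masses proportional to $e^{-U(\theta_j)/\epsilon}/k(\theta_j)$. Denote its posterior mean by $\tilde\delta$, and put $\mathsf m(\theta)=n\mathbb E_\theta(\tilde\delta-\theta)^2$. The function $\mathsf m$ is even.

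**Step 2: expansion of the risk.** Hold $p$ and $k$ fixed, and introduce an auxiliary variable $\eta\in[0,\epsilon]$. Write

$$\Delta_\eta\Psi(x,z)=z\int_0^1k(x+\eta uz)\,du,$$

and define $\Delta_\eta U$ in the same way from $p$. Let

$$F_\eta(x,\phi)=2\pi\sum_{z:\ \phi+\Delta_\eta\Psi(x,z)\in2\pi\mathbb Z}\frac{\varphi(z)\,e^{-\Delta_\eta U(x,z)}}{k(x+\eta z)}.$$

The marginal density of $\bar X$ is proportional to $e^{-U(x)/\epsilon}F_\epsilon(x,\Psi(x)/\epsilon)$.

Since $\partial_z\Delta_\eta\Psi\ge2$, each derivative of a root $z$ is bounded by a polynomial in $\lambda$ and $|z|$. There are $O(\lambda)$ roots per unit length, and one lies in $[-\pi,\pi]$. Hence $F$ is tame in $(\eta,x,\phi)$, and $F\ge c/\lambda$.

With $\mathsf D=\eta\partial_x+k\partial_\phi$, define the tame functions

$$\gamma_\eta=-p+\mathsf D\log F_\eta,\qquad \Sigma_\eta=1+\gamma_\eta^2+2\mathsf D\gamma_\eta,$$

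$$\mathcal E_\eta(\theta,\phi)=\mathbb E\,\Sigma_\eta\big(\theta+\eta Z,\ \phi+\Delta_\eta\Psi(\theta,Z)\big).$$

The Gaussian posterior-mean formula and Stein's identity give

$$\tilde\delta(x)=x+\epsilon\gamma_\epsilon(x,\Psi(x)/\epsilon),\qquad \mathsf m(\theta)=\mathcal E_\epsilon(\theta,\Psi(\theta)/\epsilon). \tag{10}$$

Taylor's formula in $\eta$ yields

$$\mathcal E_\epsilon=P+\tilde O(\epsilon^N),\qquad P=\sum_{j<N}\epsilon^j\mathcal E^j .$$

The leading coefficient $\mathcal E^0$ is (5), with $kh=\phi$.

We next show that the oscillating part of every $\mathcal E^j$ carries a factor $q^2$. Consider smooth functions of $\phi\in\mathbb R/2\pi\mathbb Z$ and of finitely many variables $p,k,p',k',\dots$, on the region $|p|\le3$, $k\ge2$. Let $\mathcal P$ consist of those whose derivatives of each order grow at most polynomially. Let

$$\mathcal Q=\Big\{f_0+qf_1+q^2f_2:\ f_i\in\mathcal P,\ \ \partial_\phi f_0=0,\ \ \textstyle\int f_1\,d\phi=0\Big\}.$$

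This is an algebra, closed under $\partial_\phi$ and under total differentiation in $x$.

The $m$th Fourier coefficient of $F_\eta$ is $\mathbb E\exp(-\Delta_\eta U+im\Delta_\eta\Psi)$. Each of its derivatives at $\eta=0$ equals $e^{(-p+imk)^2/2}$ times a polynomial in $m,p,k,p',k',\dots$. So all Taylor coefficients of $F$ lie in $\mathcal Q$.

Moreover $F_0=e^{p^2/2}(1+qf)$, where $f\in\mathcal P$ has mean zero and $|qf|<1/3$. The identity

$$(1+qf)^{-1}=1-qf+\frac{q^2f^2}{1+qf}$$

shows that $1/F_0\in\mathcal Q$. Therefore all Taylor coefficients of $\Sigma$ lie in $\mathcal Q$.

Each $\mathcal E^j$ is thus a finite sum of terms $\mathbb E[Z^if(\phi+kZ)]$ with $f\in\mathcal Q$. This expectation multiplies the $m$th harmonic by $q^{m^2}$ times a polynomial in $mk$. Hence $\partial_\phi\mathcal E^j\in q^2\mathcal P$. Since $a_1=4q^2/(1-q^2)$, we obtain

$$a_1^{-1}\partial_\phi P=A_\psi(\phi+\pi-kp)+\sum_{1\le j<N}\epsilon^jf_j,\qquad f_j\in\mathcal P. \tag{11}$$

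**Step 3: moving the maxima to the atoms.** On $\theta\ge1/\lambda$, let $\mathsf d[p]$ be the value of (11) at $\phi=0$. Its leading term is $\Gamma(\tau,kp-\pi)$, so $\mathsf d[p_0]=\tilde O(\epsilon)$. Define

$$p_{i+1}=p_i-\frac{\mathsf d[p_i]}{k\,\Gamma_s(\tau,kp_0-\pi)}.$$

Recall that $\Gamma_s>2$. Taylor's formula and (11) give, by induction,

$$p_i=p_0+\tilde O(\epsilon),\qquad \mathsf d[p_i]=\tilde O(\epsilon^{i+1}).$$

Use a tame cutoff to take $p=p_0$ on $[0,1/\lambda]$ and $p=p_{N-1}$ on $[2/\lambda,\infty)$. Extend $p$ oddly.

For $\theta\ge2/\lambda$, the right side of (11) differs from $A_\psi$ by $o(1)$ in $C^1$ as a function of $\phi$. As in Lemma 2, it has exactly two zeros. At $\phi=0$ its value is $\tilde O(\epsilon^N)$ and its derivative is below $-2$. By the implicit function theorem, the unique maximizer of $P(\theta,\cdot)$ satisfies

$$\phi^*(\theta)=\tilde O(\epsilon^N).$$

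**Step 4: the weight.** Let $\chi\ge0$ be a tame cutoff that vanishes on $[0,2/\lambda]$ and equals $1$ beyond $3/\lambda$. For $\theta\ge0$, set

$$\Omega_n=\mathsf m+\chi\,\big[P(\theta,\phi^*)-P(\theta,\phi^*+\Psi/\epsilon)\big],$$

and extend evenly. Then $\Omega_n\ge\mathsf m$, with equality at every atom.

Where $\chi\ne1$, the oscillating part of $P$ is $\tilde O(\epsilon^N)$, by (11) and Step 1. Together with (10) and Step 3, this gives

$$\Omega_n(\theta)=P(\theta,0)+\epsilon^N\mathsf t(\theta,\Psi(\theta)/\epsilon)$$

for a tame function $\mathsf t$.

We also have $P(\theta,0)=1+v+\tilde O(\epsilon)$. For $|\theta|\ge1/\lambda$, this is Lemma 2. For smaller $|\theta|$, both sides equal $1+p_0^2+\tilde O(\epsilon)$.

Each differentiation of the term containing $\mathsf t$ costs at most $\epsilon^{-1}$ times a power of $\lambda$. Thus $W_n:=M/\Omega_n$ tends to $W$ in $C^{N-1}$.

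**Step 5: comparison with the exact minimax estimator.** Let $\delta'$ be minimax for $W_n'$, and let $\mathsf m'$ be its normalized MSE. As a Bayes rule, $\delta'$ takes values in $[-1,1]$. On $\mathcal D$,

$$W_n'\mathsf m'\le\max_{\mathcal D}W_n'\mathsf m\le M+Ce^{-n}.$$

Hence $\mathsf m'\le\mathsf m+Ce^{-n}$ at every atom in $\mathcal D$.

Put $\Xi=\sqrt n(\delta'-\tilde\delta)$ and $U_0(\theta)=\int_0^\theta p_0$. Orthogonality for the posterior mean gives

$$\begin{aligned}\int\mathbb E_\theta\Xi^2\,d\tilde\Pi&=\int(\mathsf m'-\mathsf m)\,d\tilde\Pi\\&\le Ce^{-n}+n\int_{|\theta|>1}(1+|\theta|)^2d\tilde\Pi\le e^{-\sqrt n(U_0(1)-o(1))}.\end{aligned}$$

Every $\theta\in[-a,a]$ lies within $\pi\epsilon$ of an atom $\theta_j$ whose mass is at least $e^{-\sqrt n(U_0(a)+o(1))}$. Since $U_0(a)<U_0(1)$, we get $\mathbb E_{\theta_j}\Xi^2\le e^{-c\sqrt n}$.

The likelihood ratio of $\theta$ to $\theta_j$ has bounded second moment, so $\mathbb E_\theta|\Xi|\le Ce^{-c\sqrt n/2}$. Also $\mathbb E_\theta|\Xi|^3\le Cn^{3/2}$. Cauchy–Schwarz now gives $\mathbb E_\theta\Xi^2\to0$, uniformly on $[-a,a]$.

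By (10) and tameness,

$$\sqrt n(\tilde\delta-\theta)=Z+\gamma_0\big(\theta,\Psi(\theta)/\epsilon+kZ\big)+o_{L^2}(1).$$

Here $\gamma_0(\theta,\phi)=-p+g_k(\phi/k-p)$, which proves (7).

For (8), take $p=p_0=\operatorname{sgn}(\theta)\sqrt v$ and the prior density proportional to $e^{-U/\epsilon}$. In Step 2, replace $F_\eta$ by $\mathbb Ee^{-\Delta_\eta U}$. Nothing then depends on $\phi$, and $\mathsf m=1+v+\tilde O(\epsilon)$. Set $W_n=M/\mathsf m$. Step 5 applies with intervals of length $\epsilon$ in place of atoms. ∎

*Proof of Theorem 3.* For $j\ge2$, consider the weights for which some $n\ge j$ and some shifts make the remainder in (7) smaller than $1/j$ on $|\theta|\le1-1/j$. Let $\mathcal O_j$ be the interior of this set.

The function $-p(v)+g_{k(v)}(Z+\phi/k(v))$ is continuous from $v\in[0,4]$ into $L^2$, uniformly in $\phi\in[0,2\pi]$. So in Proposition 6 we may compute $v$ from $W_n'$ instead of $W$. It follows that $W_n\in\mathcal O_j$ for large $n$. Since $W$ and $N$ are arbitrary, $\mathcal O_j$ is dense.

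The same argument applies to (8). Baire's theorem finishes the proof. ∎

## Appendix B: Full Proof of Theorems 4 and 5

### A. A Gaussian Inequality

Freeze $J$ and $W$, and let $Y\sim N(h,J^{-1})$. For a nonzero measure $\mu$ of at most exponential growth, let $\delta_\mu$ be the posterior mean. Denote its weighted risk by $R_\mu$ and its bias by $\beta_\mu$. Differentiation gives

$$J\beta_\mu=\nabla\bar F,\qquad \bar F(h)=\mathbb E_h\log\int e^{-|Y-h'|_J^2/2}\mu(dh'). \tag{12}$$

**Lemma 7.** *Suppose that $\sup_he^{p\cdot h}\mu(B(h,1))<\infty$, and that $R_\mu\ge T+v$ holds $\mu$-almost everywhere, where $v\ge0$. Then, for every integer $N\ge2$,*

$$H(p)\ge\max\{cv,\ v-C_Nv^N\}.$$

*The constants $c\in(0,1)$ and $C_N$ depend only on $l$, $N$ and the eigenvalue bounds of $J$ and $W$.*

*Proof.* After a linear change of variables, we may take $J=I$. It suffices to prove

$$v\le H(p)+C_N\min\{|p|^2,|p|^{2N}\}. \tag{13}$$

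Indeed, $H(p)\asymp|p|^2$, and the conclusion is immediate unless $H(p)\le v$.

Let $\nu$ be any probability measure. Take $h\sim\nu$ and $Y=h-Z$, where $Z$ is independent and standard normal. Let $e^F$ be the density of $Y$. Then

$$\Lambda(\xi):=\log\mathbb E[e^{\xi\cdot Z}\mid Y]=F(Y+\xi)-F(Y)+|\xi|^2/2 .$$

Put $G=\nabla F(Y)=\mathbb E[Z\mid Y]$ and $\Delta=\nabla F(Y-p)-G$. The posterior mean for the prior $e^{-p\cdot h}\nu$ is $Y+\nabla\Lambda(-p)$. By orthogonality, its risk averaged under $\nu$ is

$$T-\mathbb E|G|_W^2+\mathbb E|\Delta-p|_W^2. \tag{14}$$

We bound (14) uniformly in $\nu$.

*Large $p$.* The relations $\Lambda(\xi)\ge\xi\cdot G$ and $\mathbb Ee^{\Lambda(\xi)}=e^{|\xi|^2/2}$ give $\|\Lambda(\xi)\|_2\le C(1+|\xi|^2)$. For $|p|\ge1$, convexity and difference quotients of step $|p|$ then give $\|\nabla\Lambda(-p)\|_2\le C|p|$. Hence (14) is at most $T+C|p|^2$.

*Small $p$.* Suppose the conditional law of $Z$ is tilted by the exponential of a $b$-Lipschitz function. Its $j$th absolute moment is then at most

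$$\mathbb E[|Z|^je^{b|Z|}\mid Y]\;\mathbb E[e^{b|Z|}\mid Y]. \tag{15}$$

All moments of (15) are bounded independently of $\nu$. Derivatives of $\Lambda$ are cumulants of such tilted laws. So all moments of $D^jF(Y+\xi)$ are uniformly bounded, for $j\ge1$ and $|\xi|\le1$.

Let $\alpha_j=\|D^jF(Y)\|_2$. For $j\ge2$, integration by parts against $e^F$ gives

$$\alpha_j^2\le C\alpha_{j-1}\alpha_{j+1}+C\alpha_j\big\||G|\,|D^{j-1}F|\big\|_2 .$$

By Hölder's inequality and the moment bounds, the last norm is at most $C_\eta\alpha_{j-1}^{1-\eta}$ for every $\eta\in(0,1)$. Hence

$$\alpha_j^2\le C\alpha_{j-1}\alpha_{j+1}+C_\eta\alpha_{j-1}^{2-2\eta}.$$

Let $\sigma_j$ be the supremum of those $\sigma\in[0,1]$ for which $\alpha_j\le C\alpha_1^\sigma$ uniformly in $\nu$. Then $\sigma_1=1$ and

$$\sigma_j\ge\min\{(\sigma_{j-1}+\sigma_{j+1})/2,\ \sigma_{j-1}\}.$$

If $\sigma_j<\sigma_{j-1}$, then $\sigma_{j+1}-\sigma_j\le\sigma_j-\sigma_{j-1}<0$. Iterating would make the sequence negative. Therefore every $\sigma_j$ equals $1$.

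For $|p|\le1$, expand $\Delta$ in $p$ to order $2N$. Integration by parts gives

$$|\mathbb E(p\cdot\nabla)^j\nabla F|\le C|p|^j\alpha_1\alpha_j .$$

It follows that

$$\|\Delta\|_2^2+|p|\,|\mathbb E\Delta|\le C|p|^2\alpha_1^{2-2/N}+C|p|^{2N}.$$

The term $-\mathbb E|G|_W^2$ in (14) is at most $-c\alpha_1^2$. By Young's inequality, (14) is at most $T+H(p)+C_N|p|^{2N}$.

*Passage to $\mu$.* Choose $\nu\propto e^{p\cdot h-\eta|h|}\mu$, which has finite mass for $0<\eta\le1$. The $\mu$-posterior is the posterior used in (14), tilted further by $e^{\eta|h|}$. Along this tilt, the derivative of the mean is the covariance of $h$ and $|h|$. It is bounded by (15) with $j=2$ and $b=|p|+1$.

The two posterior means therefore differ by $O(\eta)$ in $L^2$. Thus $\int R_\mu\,d\nu$ differs from (14) by $O(\eta)$. Letting $\eta\to0$ proves (13). ∎

### B. Local Limits of the Prior

From now on we allow a continuous penalty $f$ with $0\le f\le V$ and $f<V$ off $\theta^*$. Until Subsection D, the symbols $\delta_n,\Pi_n,\rho_n$ refer to the penalized game of Lemma 1. The values $\rho_n$ are bounded by (F2).

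**Lemma 8.** *Let $\theta_n\to\theta$ in $\mathcal D$. Let $\mu_n$ be a multiple of the image of $\Pi_n$ under $\theta'\mapsto\sqrt n(\theta'-\theta_n)$. Suppose that*

$$\mu_n(B(0,C))\ge1,\qquad \mu_n(B(0,t))\le Ce^{Ct}\quad(t\ge0).$$

*Pass to a subsequence along which $\mu_n\to\mu$ vaguely and $\rho_n\to\rho$. Freeze $J$ and $W$ at $\theta$.*

*(a) If $h_n\to h$ and $\theta_n'=\theta_n+h_n/\sqrt n\in\mathcal D$, then $\beta_n(\theta_n')\to\beta_\mu(h)$ and $\liminf R_n(\theta_n')\ge R_\mu(h)$.*

*(b) We have $R_\mu=\rho-f(\theta)$, $\mu$-almost everywhere.*

*Proof.* Index the laws by the local parameter $h$. Put $\tilde h=\sqrt n(\tilde\theta_n-\theta_n)$ and $Q_n=\int_{B(0,r)}P_h\,\mu_n(dh)$, where $r\ge C$. Since $Q_n\le\int P_h\,\mu_n(dh)$, Bayes' formula and (F2) give

$$\begin{aligned}\int\Pi_n(|h|>t\mid\mathbf X)\,dQ_n&\le Q_n(|\tilde h|>t/2)+\int_{|h|>t}P_h(|\tilde h|\le t/2)\,\mu_n(dh)\\&\le C_re^{-ct^2}.\end{aligned}$$

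So the posterior fourth moment of $h$ has bounded $Q_n$-integral. The same holds for $|d_n|^4$, where $d_n=\sqrt n(\delta_n-\theta_n)$.

If $Q_n(E_n)\to0$, then $P_{h_n}(E_n)\to0$ for some bounded sequence $h_n$. By (F1), $P_0(E_n)\to0$. Hence the posterior fourth moment is also tight under $P_0$.

For bounded $h$, contiguity makes the likelihood ratios uniformly integrable. By (F1), they are approximated by $e^{h^{\mathrm T}JY_n-|h|_J^2/2}$ in $L^1(P_0)$ on each event $\{|Y_n|\le t\}$, uniformly for bounded $h$. Integrate this approximation against $\mu_n$ on compact sets, and control the posterior tails by the fourth moment. This yields $d_n-\delta_\mu(Y_n)\to0$ in probability.

By Le Cam's third lemma, $d_n\Rightarrow\delta_\mu(Y)$ under $P_{h_n}$, with $Y\sim N(h,J^{-1})$. Part (a) follows from the bounded second moments and Fatou's lemma.

For $\chi\in C_c$, the fourth-moment bound under $Q_n$ gives $\int\chi R_n\,d\mu_n\to\int\chi R_\mu\,d\mu$. Since $R_n+f=\rho_n$ on the support of $\Pi_n$, part (b) follows. ∎

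For a constant $K$, define the $K$-Lipschitz function

$$u_n(\theta)=\min_{\theta'\in\mathcal D}\Big\{-n^{-1/2}\log\Pi_n\big(B(\theta',n^{-1/2})\big)+K|\theta'-\theta|\Big\}.$$

**Lemma 9.** *For sufficiently large $K$, there are $L$ and $C$ such that*

$$e^{-\sqrt nu_n(\theta)}\le\Pi_n\big(B(\theta,L/\sqrt n)\big)\le Ce^{-\sqrt nu_n(\theta)}\qquad(\theta\in\mathcal D). \tag{16}$$

*Proof.* The upper bound follows by covering the ball. For the lower bound, it suffices to show that the minimizers lie within $O(n^{-1/2})$ of $\theta$.

Otherwise, there are points $\theta_n$ and minimizers $\theta_n'$ with $\sqrt n|\theta_n-\theta_n'|\to\infty$. We may assume that the unit direction from $\theta_n'$ to $\theta_n$ tends to a vector $e$. Rescale at $\theta_n'$, and normalize so that $\mu_n(B(0,1))=1$.

Minimality gives the growth condition of Lemma 8. In the limit it gives $\mu(B(h,1))\le Ce^{-Ke\cdot h}$. Hence $\bar F(te)\le C-Kt$.

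By convexity of $\mathcal D$, Lemma 8(a) applies at $te$ for every $t\ge0$. By (12) and the bounded risks, $|\nabla\bar F(te)|\le K_0$, where $K_0$ does not depend on $K$. This is a contradiction when $K>K_0$. ∎

Lemma 8 now applies along every convergent sequence $\theta_n$, with normalizing factor $e^{\sqrt nu_n(\theta_n)}$. Also $u_n\ge0$, and $\min u_n\to0$ because $O(n^{l/2})$ balls of radius $n^{-1/2}$ cover $\mathcal D$. So the sequence $u_n$ is relatively compact in $C(\mathcal D)$.

### C. The Two Differential Inequalities

**Lemma 10.** *Suppose that $u_n\to u$ uniformly and $\rho_n\to\rho$ along a subsequence. Put $V'=V-f$, and define $\underline V'$ from $V'$ by (9). Then $\rho=M$, and*

$$\underline V'\le H(\theta,\nabla u)\le V'\ \text{ a.e.},\qquad \Phi_{\underline V'}\le u\le\Phi_{V'}.$$

*Moreover, for $0\le\chi\in C_c(\operatorname{int}\mathcal D)$,*

$$\int\chi H(\theta,\nabla u)\le\liminf\int\chi|\beta_n|_W^2\le\liminf\int\chi(R_n-T). \tag{17}$$

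*Proof.* **Local averages.** Let $\theta_n$ converge to an interior point. Pass to a subsequence as in Lemma 8, along which also

$$\sqrt n\,[u_n(\theta_n+h/\sqrt n)-u_n(\theta_n)]\to w(h)$$

locally uniformly. By (16), $\mu(B(h,L))\asymp e^{-w(h)}$. Since $w$ is $K$-Lipschitz, this gives $|\bar F+w|\le C$.

The bias $\beta_\mu$ is bounded, and the Gaussian Cramér–Rao inequality gives

$$R_\mu\ge T+|\beta_\mu|_W^2+2\operatorname{tr}(WJ^{-1}D\beta_\mu^{\mathrm T}).$$

Average over a cube of side $r$, and use (12) and the divergence theorem. The average of $J\beta_\mu+\nabla w$ is $O(1/r)$. The average of $R_\mu-T-|\beta_\mu|_W^2$ is at least $-C/r$.

By Lemma 8(a), the same bounds hold up to $o(1)$ for $J\beta_n+\nabla u_n$ and $R_n-T-|\beta_n|_W^2$, on cubes of side $r/\sqrt n$. They are uniform on interior compact sets, because $\theta_n$ was arbitrary. Integrate against $\chi$, let $n\to\infty$, and then let $r\to\infty$. We obtain

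$$\beta_n\rightharpoonup-J^{-1}\nabla u,\qquad \liminf\int\chi\,(R_n-T-|\beta_n|_W^2)\ge0 .$$

Weak lower semicontinuity proves (17). Since $R_n\le\rho_n-f$, we get $H(\theta,\nabla u)\le\rho-f-T$ almost everywhere. In particular, $\rho\ge M$.

**Touching from below.** Let $\zeta\in C^1$, and suppose that $u-\zeta$ has a local minimum relative to $\mathcal D$ at $\theta$. After subtracting $|\cdot-\theta|^2$ from $\zeta$, there are local minimizers $\theta_n\to\theta$ of $u_n-\zeta$ on a fixed neighborhood. By (16), the corresponding limit measure satisfies

$$\mu(B(h,1))\le Ce^{-\nabla\zeta(\theta)\cdot h}.$$

By Lemma 8(b), Lemma 7 applies with $v=\rho-f(\theta)-T(\theta)\ge0$. The choice $\zeta=0$ gives $\rho\le M$. Hence $\rho=M$, and in general

$$H(\theta,\nabla\zeta(\theta))\ge\underline V'(\theta). \tag{18}$$

At each interior point of differentiability, $u$ can be touched from below by a $C^1$ function. This proves the almost-everywhere lower bound.

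**Comparison.** Suppose that $w$ is Lipschitz and $H(\theta,\nabla w)\le g$ almost everywhere, where $g$ is continuous. Contract the argument slightly toward an interior point, and mollify. By convexity of $H$ in $p$ and uniform continuity, this produces smooth functions $w_\eta\to w$ uniformly, with $H(\theta,\nabla w_\eta)\le g+\eta$ on $\mathcal D$.

Apply this to $w=s\Phi_{\underline V'}$, where $0<s<1$. By (18), every minimizer of $u-w_\eta$ satisfies $(1-s^2)\underline V'\le\eta$. These minimizers therefore tend to $\theta^*$. Letting $\eta\to0$ and then $s\to1$ gives

$$u\ge u(\theta^*)+\Phi_{\underline V'} .$$

Since $\min u=0$, we have $u(\theta^*)=0$. Finally, apply the approximation to $w=u$ and integrate along paths. This gives $u\le\Phi_{V'}$. ∎

### D. Completion of the Proofs

*Proof of Theorem 4.* Take $f=0$. By (16), every ball $B(\theta,L/\sqrt n)$ meets the support of $\Pi_n$, where $R_n=\rho_n$. Every subsequence has a further subsequence to which Lemma 10 applies. Together with (16), this proves (i).

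Part (ii) follows from (17), the bound $H\ge\underline V$, and $R_n\le\rho_n\to M$. The integrands are uniformly bounded, so $\chi$ may be increased to the indicator of $O$. ∎

*Proof of Theorem 5.* (i) Let $\theta_n\to\theta$ with $\Phi_V(\theta)<a$. By (2),

$$n\int\mathbb E|\delta_n'-\delta_n|_W^2\,d\Pi_n\le e^{-a\sqrt n}.$$

By Theorem 4(i), some $\theta_n'\in B(\theta_n,L/\sqrt n)$ satisfies $n\mathbb E_{\theta_n'}|\delta_n'-\delta_n|^2\to0$. Contiguity proves the first claim.

The estimators $\delta_n'$ have bounded risk, so Lemma 8(a) holds for them on $\{\Phi_V<a\}$. That is the only property of the estimator used to prove (17). This gives the second claim.

(ii) Fix $\eta\in(0,1)$. Choose a continuous $\chi:\mathcal D\to[0,1]$ that vanishes on $\{\Phi_{\underline V}\le a+\eta\}$ and equals $1$ on $\{\Phi_{\underline V}\ge a+2\eta\}$. Put $f=(1-\eta)\chi V$. Let $(\delta_n',\Pi_n')$ be a saddle point for this penalty, with value $\rho_n'$.

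A path from $\theta^*$ to the support of $f$ must reach the level $\Phi_{\underline V}=a+\eta$, and $V'=V$ until it does. So $\Phi_{\underline V'}\ge a+\eta$ on that support. Lemmas 9 and 10 give

$$\Pi_n'(\operatorname{supp}f)\le e^{-\sqrt n(a+\eta-o(1))}.$$

A Bayes risk cannot exceed the unpenalized minimax risk $\rho_n$. Hence, for large $n$,

$$\rho_n'\le\rho_n+\int f\,d\Pi_n'\le\rho_n+e^{-a\sqrt n}.$$

Consequently,

$$R_n(\theta,\delta_n')\le\rho_n+e^{-a\sqrt n}-f(\theta)\qquad(\theta\in\mathcal D). \tag{19}$$

Where $\chi=1$, the right side is $T+\eta V+o(1)$. A diagonal choice $\eta\to0$ proves (ii).

(iii) Suppose that $\liminf n^{-1/2}\log\xi_n\ge0$. For every $a>0$, we then have $e^{-a\sqrt n}\le\xi_n$ eventually. Moreover $\max(V-f)\to0$ as $a,\eta\to0$. A diagonal choice in (19) gives the required estimators.

Otherwise, $\xi_n\le e^{-a\sqrt n}$ along a subsequence, for some $a>0$. Apply part (i) along it. The risks are bounded, so the reverse Fatou lemma gives

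$$\int_O\big(\limsup R_n(\theta,\delta_n')-T\big)\ge\int_O\underline V$$

for every open $O\subset\{\Phi_V<a\}$. Therefore $\limsup R_n(\theta,\delta_n')\ge T+\underline V>T$ almost everywhere on that set. ∎
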